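# Order-optimal Monte Carlo integration of log-Lipschitz functions at high relative precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of $\theta=\int f\,d\gamma_d$, where $\gamma_d$ is the standard Gaussian measure and $\ln f$ is $L$-Lipschitz with a known $L\ge1$. No convexity or mixing is assumed. Algorithms may evaluate $f$ at adaptively chosen points. The cost is the expected number of evaluations, in the worst case over $f$ and $d$.

For relative precision $\varepsilon<1/10$ and confidence $1-\alpha\ge3/4$, we construct an algorithm of cost $O\big((S(L)+L^4\varepsilon^{-2})\ln\alpha^{-1}\big)$, where $S(L)=\exp O(L^2\ln 2L)$. We prove a lower bound of order $L^4\varepsilon^{-2}\ln\alpha^{-1}$ for all algorithms. Hence, for $\varepsilon\le S(L)^{-1/2}$, the whole class is only a constant factor harder than its log-linear members.

We also locate the precision at which the exponential dependence on $L$ disappears. For $\varepsilon=e^{-cL^2}$ and fixed $\alpha$, the optimal cost multiplied by $\varepsilon^2$ is polynomially bounded in $L$ if $c>1/4$, and exponentially large in $L^2$ if $0<c<1/4$. Finally, we give a sequential algorithm for Gaussian rare events defined by a Lipschitz function, in whose cost $1/\theta$ and $\varepsilon^{-2}$ occur in separate terms.

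*Keywords:* $(\varepsilon,\alpha)$-approximation; worst case complexity; adaptive importance sampling; normalizing constants; rare event simulation.

## 0. Introduction

Normalizing constants, marginal likelihoods and failure probabilities can often be written as

$$\theta=\int_{\mathbb R^d}f(x)\,\gamma_d(dx),\tag{0.1}$$

where $f\ge0$ is available as a subroutine and $d$ is very large. The magnitude of $\theta$ is unknown, so one asks for an *$(\varepsilon,\alpha)$-approximation*,

$$\mathbb P(|\hat\theta-\theta|\le\varepsilon\theta)\ge1-\alpha,\tag{0.2}$$

or for its mean square analogue,

$$\mathbb E(\hat\theta-\theta)^2\le\varepsilon^2\theta^2.\tag{0.3}$$

The problem is well understood when a stream of unbiased samples is given. For i.i.d. samples in $[0,1]$, Dagum et al. [3] found the optimal cost up to a constant. Gajek, Niemiro and Pokarowski [5] obtained the sharp worst case asymptotics $2\ln\alpha^{-1}/(\theta\varepsilon^2)$. For i.i.d. samples of relative variance at most $V$, the corresponding cost is $2V\varepsilon^{-2}\ln\alpha^{-1}$ [1,9].

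The upper bounds of [5] allow dependent samples, in order to cover adaptive importance sampling. They leave open how much an algorithm can gain by learning where to sample. We answer this question at high precision for the class

$$\mathcal F_L^d=\{f:\mathbb R^d\to(0,\infty):\ |\ln f(x)-\ln f(x')|\le L|x-x'|\}.$$

On this class, crude Monte Carlo has relative variance as large as $e^{L^2}-1$. The measure $f\gamma_d/\theta$ may have many separated modes, each of exponentially small Gaussian measure. Finding such a mode is expensive; this is the bottleneck in the recent determination of the dimension-free cost of one exact sample [21]. For integration, the modes must also be *weighed* to accuracy $\varepsilon$. One might expect the two costs to multiply. They do so in the bounds for multimodal sequential Monte Carlo in [13,16], where $\varepsilon^{-2}$ is multiplied by a negative power of the smallest mode weight along the tempering path.

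Our main result is that the exponential cost is only additive. Let $\operatorname{comp}(L,\varepsilon,\alpha)$ be the least cost of (0.2) on $\mathcal F_L^d$, maximized over $d$. For $L\ge1$, $\varepsilon<1/10$ and $\alpha\le1/4$, Theorems 3.2 and 3.4 give

$$c\,\frac{L^4}{\varepsilon^2}\ln\alpha^{-1}\ \le\ \operatorname{comp}(L,\varepsilon,\alpha)\ \le\ C\Big(S(L)+\frac{L^4}{\varepsilon^2}\Big)\ln\alpha^{-1}.\tag{0.4}$$

Here $c,C$ are absolute constants, and $S(L)=\exp O(L^2\ln2L)$ depends on neither $\varepsilon$ nor $d$. The lower bound holds already for $f(x)=e^{\langle a,x\rangle}$. The same orders, without $\ln\alpha^{-1}$, hold for (0.3) when $\varepsilon<1/20$.

We next determine how large the additive term has to be. For each $\delta>0$ and large $L$, it can be reduced to $e^{(1/2+\delta)L^2}$ if $L^4$ is replaced by a higher power of $L$ (Theorem 4.1). The exponent $1/2$ cannot be lowered (Theorem 4.2). Thus there is a sharp transition at $\varepsilon=e^{-L^2/4}$.

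The algorithm has two phases. We split the Gaussian vector into independent summands, draw a list of values for each, and tabulate $f$ on the resulting grid. The grid finds the modes but gives them inaccurate weights. We then repeatedly choose a grid point and replace its summands, one at a time, by fresh ones. A product of local ratios corrects the error of the grid *exactly* in expectation, and no passage between modes is needed.

The ingredients have precedents. The grid average is a product-form estimator [11]. The replacement step and its ratio are those of configurational-bias and multiple-try methods [14,20]. Multiplying weights along a sequence of measures is the principle of annealed importance sampling and sequential Monte Carlo [4,18]. Our contribution is to start these steps from a frozen, exactly summed grid and to bound the resulting variance without a mixing assumption.

Earlier polynomial coefficients of $\varepsilon^{-2}$ rely on log-concavity [6,15], or on a sampler or rapidly mixing chain for each intermediate distribution [10,19]. In fixed dimension one can beat the rate $\varepsilon^{-2}$ by approximating $f$ [8], but that gain vanishes as $d\to\infty$. To our knowledge, no earlier dimension-free bound for $\mathcal F_L^d$ has a subexponential coefficient of $\varepsilon^{-2}$.

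Section 1 contains definitions, and Section 2 the estimator and its moment bounds. Section 3 proves (0.4), and Section 4 locates the transition. In Section 5 we combine the estimator with the stopping rule of [5] to treat rare events. Standard facts are collected in the Appendix.

## 1. Preliminaries and definitions

An *algorithm* evaluates the integrand at successive nodes. Each node, the decision to stop, and the output $\hat\theta$ are measurable functions of the values already seen and of independent internal randomness. The number of evaluations is denoted by $N$. Other operations are not counted.

**Definition 1.1.** An algorithm is an $(\varepsilon,\alpha)$-*approximation* on a class of integrands if (0.2) holds throughout the class. We put

$$\operatorname{comp}(L,\varepsilon,\alpha)=\sup_d\ \inf\ \sup_{f\in\mathcal F_L^d}\mathbb EN,$$

where the infimum is over $(\varepsilon,\alpha)$-approximations on $\mathcal F_L^d$. Replacing (0.2) by (0.3) defines $\operatorname{comp}_2(L,\varepsilon)$.

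Throughout, $L\ge1$, $0<\varepsilon<1$ and $0<\alpha\le1/4$. Chebyshev's inequality and the median trick (Appendix A.2) give

$$\operatorname{comp}(L,\varepsilon,\tfrac14)\le\operatorname{comp}_2(L,\varepsilon/2),\qquad \operatorname{comp}(L,\varepsilon,\alpha)\le10\ln\alpha^{-1}\cdot\operatorname{comp}_2(L,\varepsilon/2).\tag{1.1}$$

We construct the estimator on a general product space. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product of probability measures. Let $f>0$ be measurable, with $\theta=\int f\,d\mu<\infty$. Write $y[k,z]$ for the point $y$ with its $k$th coordinate replaced by $z$. We assume that

$$f_k(y)=\int f(y[k,z])\,\mu_k(dz)$$

is finite for all $k,y$, and define

$$U_{k,y}=f(y[k,Z])/f_k(y),\qquad Z\sim\mu_k.$$

These variables have mean one. The following condition restricts the relative variability of $f$ in one coordinate at a time.

**Assumption 1.2.** For a known $K\ge1$ and all $k,y$, we have $\mathbb EU_{k,y}^2\le K$ and $\mathbb EU_{k,y}^{-2}\le K$.

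To put (0.1) in this form, take $\mu_k=\gamma_d$ and the integrand

$$(y_1,\dots,y_n)\mapsto f\big((y_1+\dots+y_n)/\sqrt n\big).\tag{1.2}$$

Its integral is $\theta$. For $f\in\mathcal F_L^d$, its logarithm is $\sigma$-Lipschitz in each $y_k$, where $\sigma^2=L^2/n$. Lemma A.1 therefore gives

$$\mathbb EU_{k,y}^p\le e^{p(p-1)\sigma^2/2}\qquad(p\ge1\text{ or }p\le0).\tag{1.3}$$

In particular, Assumption 1.2 holds with $K=e^{3\sigma^2}$.

## 2. Importance sampling from a frozen grid

Fix integers $m\ge2$ and $\ell\ge1$. A *grid* $G$ is an array of independent variables $G_{kj}\sim\mu_k$, $k\le n$, $j\le m$. We call $(G_{k1},\dots,G_{km})$ its $k$th column, and denote the empirical measure of this column by $\hat\mu_k$. Put $\hat\mu=\hat\mu_1\otimes\dots\otimes\hat\mu_n$. With $m^n$ evaluations we tabulate $f$ on the grid and compute

$$\theta_G=\int f\,d\hat\mu.$$

Define also

$$B_k(y)=\frac1m\sum_{j=1}^m f(y[k,G_{kj}]).$$

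Given $G$, one *run* consists of the following steps.

1. Using the table, draw $Y^0$ from $f\hat\mu/\theta_G$. Set $R_0=1$.
2. For $k=1,\dots,n$, draw fresh independent $Z_1,\dots,Z_\ell\sim\mu_k$ and compute
$$A_k=\frac1\ell\sum_{i=1}^\ell f(Y^{k-1}[k,Z_i]),\qquad R_k=R_{k-1}\frac{A_k}{B_k(Y^{k-1})}.$$
Choose $Y^k$ among the points $Y^{k-1}[k,Z_i]$ with probabilities proportional to their $f$-values.
3. Return $Y=Y^n$ and $W=\theta_GR_n$.

A run uses at most $n(\ell+m)$ evaluations. Set

$$V=\sup_{k,y}\operatorname{Var}U_{k,y},\qquad \rho=\sup_{k,y}\mathbb E\Big(\frac{U_2+\dots+U_m}{m}\Big)^{-2},\qquad \kappa=\big[(1+V/\ell)\rho\big]^n,$$

where the $U_j$ are independent copies of $U_{k,y}$.

**Theorem 2.1.** *For every realization of the grid and every measurable $\varphi\ge0$,*

$$\mathbb E\big(W\varphi(Y)\mid G\big)=\int f\varphi\,d\mu.\tag{2.1}$$

*Moreover, $J(G):=\mathbb E(W^2\mid G)/\theta_G$ satisfies*

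$$\mathbb EJ(G)\le\kappa\theta.\tag{2.2}$$

**Proof.** Introduce the measures

$$\nu_k=\mu_1\otimes\dots\otimes\mu_k\otimes\hat\mu_{k+1}\otimes\dots\otimes\hat\mu_n,$$

so that $\nu_0=\hat\mu$ and $\nu_n=\mu$. Let $\mathbb E_y$ denote expectation over step $k$ when $Y^{k-1}=y$. Given the $Z_i$, the mean of $A_k\varphi(Y^k)$ is $\ell^{-1}\sum_i(f\varphi)(y[k,Z_i])$. Consequently,

$$\mathbb E_yA_k\varphi(Y^k)=\int(f\varphi)(y[k,z])\,\mu_k(dz),\tag{2.3}$$

$$\mathbb E_yA_k^2\varphi(Y^k)=\int(c_kf\varphi)(y[k,z])\,\mu_k(dz),\qquad c_k=\frac{f+(\ell-1)f_k}{\ell}.\tag{2.4}$$

For (2.4), multiply the conditional mean by $A_k$ and separate the diagonal terms of the double sum. Neither right-hand side depends on $y_k$, and neither does $B_k(y)$.

We claim that

$$\theta_G\,\mathbb E\big(R_k\varphi(Y^k)\mid G\big)=\int f\varphi\,d\nu_k.\tag{2.5}$$

For $k=0$ this is the definition of $Y^0$. If it holds for $k-1$, then by (2.3) its left-hand side for $k$ equals

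$$\int\frac{f(y)}{B_k(y)}\int(f\varphi)(y[k,z])\,\mu_k(dz)\,\nu_{k-1}(dy).$$

Integrate first over $y_k$, whose law is $\hat\mu_k$. The factor $f/B_k$ integrates to one, which proves (2.5). Taking $k=n$ gives (2.1).

For the second moment, put $D_0=1$ and

$$D_k(y)=\frac{c_k(y)}{B_k(y)^2}\cdot\frac1m\sum_{j=1}^m(fD_{k-1})(y[k,G_{kj}]).\tag{2.6}$$

The function $D_k$ depends on $G$ only through its first $k$ columns. We claim that

$$\theta_G\,\mathbb E\big(R_k^2\varphi(Y^k)\mid G\big)=\int fD_k\varphi\,d\nu_k.$$

Again the case $k=0$ is immediate. By the induction hypothesis and (2.4), the left-hand side equals

$$\int\frac{(fD_{k-1})(y)}{B_k(y)^2}\int(c_kf\varphi)(y[k,z])\,\mu_k(dz)\,\nu_{k-1}(dy),$$

and integration over $y_k$ produces the sum in (2.6). In particular, $J(G)=\int fD_n\,d\mu$.

Now fix the first $k-1$ columns and all coordinates of $y$ other than $y_k$. Since $\int fc_k\,d\mu_k\le(1+V/\ell)f_k^2$, we have

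$$\int fD_k\,d\mu_k\le\Big(1+\frac V\ell\Big)\frac1m\sum_{j=1}^m(fD_{k-1})(y[k,G_{kj}])\Big(\frac{f_k(y)}{B_k(y)}\Big)^2.$$

In the $j$th summand, delete the $j$th term from the sum defining $B_k(y)$. This increases the last factor and makes it independent of $G_{kj}$, with expectation at most $\rho$. Averaging over column $k$, and then over everything that was fixed, gives

$$\mathbb E\int fD_k\,d\mu\le(1+V/\ell)\,\rho\ \mathbb E\int fD_{k-1}\,d\mu.$$

Iterating from $\int fD_0\,d\mu=\theta$ proves (2.2). □

The variables $\theta_G$ and $J(G)$ are dependent. To control their product, we draw *two* independent grids and perform all runs on the one with the smaller $\theta_G$. We use this convention from now on.

**Corollary 2.2.** *Let $(W_i,Y_i)$, $i\le r$, be the outputs of runs which are independent given the two grids. If $0\le\varphi\le1$, then $r^{-1}\sum_iW_i\varphi(Y_i)$ is an unbiased estimator of $\int f\varphi\,d\mu$ with variance at most $2\kappa\theta^2/r$. For $\varphi=1$, the variance is at most $(2\kappa-1)\theta^2/r$.*

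**Proof.** Call the grids $G,G'$. Whichever is selected,

$$\mathbb E(W^2\mid G,G')\le\theta_{G'}J(G)+\theta_GJ(G').$$

Since $\mathbb E\theta_G=\theta$, independence and (2.2) give $\mathbb EW^2\le2\kappa\theta^2$. By (2.1), the conditional mean of $W_i\varphi(Y_i)$ is the constant $\int f\varphi\,d\mu$. These variables are therefore uncorrelated. □

It remains to bound $\rho$. The truncation in the next lemma will be needed in Section 4.

**Lemma 2.3.** *Let $U>0$ have mean one, and let $\tilde U=\min(U,\tau)$, where $1\le\tau\le\infty$. Suppose that*

$$\mathbb E\tilde U\ge1-\beta,\qquad\mathbb E\tilde U^2\le K_1,\qquad\mathbb E\tilde U^{-2}\le K_2,$$

*with $0\le\beta\le1/8$ and $K_1\ge1$. For $m\ge16$, independent copies of $U$ satisfy*

$$\mathbb E\Big(\frac{U_2+\dots+U_m}m\Big)^{-2}\le1+4\beta+\frac{12K_1}m+2K_2e^{-m/(32K_1)}.\tag{2.7}$$

**Proof.** It suffices to bound $\mathbb ET^{-2}$, where $T=(\tilde U_2+\dots+\tilde U_m)/m$. The identity

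$$x^{-2}=1-2(x-1)+(x-1)^2(2x+1)/x^2$$

implies that, for all $x>0$,

$$x^{-2}\le1-2(x-1)+8(x-1)^2+x^{-2}\mathbb I(x<1/2).$$

Put $b=1-\mathbb ET$, so that $0\le b\le\beta+1/m\le3/16$. At $x=T$, the polynomial part has expectation at most

$$1+2b+8b^2+8K_1/m\le1+4\beta+12K_1/m.$$

By convexity, $T^{-2}\le2(m-1)^{-1}\sum_{j\ge2}\tilde U_j^{-2}$. Symmetry and independence then give

$$\mathbb ET^{-2}\mathbb I(T<1/2)\le2K_2\,\mathbb P(\tilde U_3+\dots+\tilde U_m<m/2).$$

The last sum has mean at least $(m-2)(1-\beta)\ge3m/4$. By (A.1), the probability is at most $e^{-m/(32K_1)}$. □

## 3. The complexity at high precision

### 3.1. The upper bound

**Theorem 3.1.** *Under Assumption 1.2, take $m=\ell=\lceil37K^2n\rceil$. The average of $W$ over $\lceil4.5\varepsilon^{-2}\rceil$ runs is unbiased, satisfies (0.3), and uses at most*

$$2m^n+11nm\,\varepsilon^{-2}$$

*evaluations.*

**Proof.** Apply Lemma 2.3 with $\tau=\infty$, $\beta=0$ and $K_1=K_2=K$. Since $e^{-x}\le1/(ex)$, we get $\rho\le1+36K^2/m$. Also $V\le K$. Thus $\kappa\le\exp(37K^2n/m)\le e$. Corollary 2.2 gives (0.3), because $2e-1<4.5$. There are at most $5.5\varepsilon^{-2}$ runs, each costing at most $2nm$. □

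**Theorem 3.2.** *Let $S(L)=2(1100L^2)^{4L^2}$. Then*

$$\operatorname{comp}_2(L,\varepsilon)\le S(L)+5\cdot10^4L^4\varepsilon^{-2},$$

$$\operatorname{comp}(L,\varepsilon,\alpha)\le10\big(S(L)+2\cdot10^5L^4\varepsilon^{-2}\big)\ln\alpha^{-1}.$$

**Proof.** Use (1.2) with $n=\lceil3L^2\rceil\le4L^2$. By (1.3), Assumption 1.2 holds with $K=e$, and then $m\le1100L^2$. Apply Theorem 3.1 and (1.1). □

**Remark 3.3.** Theorem 3.1 also covers functions of arbitrary independent variables with bounded logarithmic differences. Suppose that changing the $i$th variable changes $\ln f$ by at most $a_i\le1$, where $\sum a_i^2\le L^2$. Group the variables into at most $L^2+1$ blocks, each with $\sum a_i^2\le2$. Within a block, the exponential moment bound behind the bounded differences inequality [17] gives $\mathbb Ee^{p(\ln f-\mathbb E\ln f)}\le e^{p^2/4}$. Hence Assumption 1.2 holds with $K=e^{3/2}$, and the coefficient of $\varepsilon^{-2}$ is again $O(L^4)$.

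### 3.2. The lower bound

**Theorem 3.4.** *If $\varepsilon<1/10$, then*

$$\operatorname{comp}(L,\varepsilon,\alpha)\ge10^{-3}L^4\varepsilon^{-2}\ln\alpha^{-1}.$$

*This remains true if $\mathcal F_L^d$ is replaced by $\{e^{\langle a,\cdot\rangle}:|a|\le L\}$.*

Together with Theorem 3.2 and (1.1), this determines the order of the complexity.

**Corollary 3.5.** *For $L\ge1$, $\alpha\le1/4$ and $\varepsilon\le S(L)^{-1/2}$,*

$$\operatorname{comp}(L,\varepsilon,\alpha)\asymp L^4\varepsilon^{-2}\ln\alpha^{-1},\qquad\operatorname{comp}_2(L,\varepsilon)\asymp L^4\varepsilon^{-2},$$

*with absolute implied constants.*

The proof of Theorem 3.4 uses the standard reduction of adaptive linear measurements to independent Gaussian observations.

**Lemma 3.6.** *Let $v_1=(1+\eta)v_0>v_0>0$, and let $I_i$ be an open interval containing $v_i$, $i=0,1$. Suppose that in every dimension there is an algorithm which evaluates $\langle a,\cdot\rangle$ and, whenever $|a|^2\in I_i$, outputs $i$ with probability at least $1-\alpha$ and has $\mathbb EN\le Q$. Then*

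$$Q\ge\frac{\ln\alpha^{-1}}{10\eta^2}.$$

**Proof.** Put $T=\lfloor4Q\rfloor$ and take $d\ge T$. Halt the algorithm after $T$ evaluations, defining it arbitrarily on any other inputs. Under $\mathbb P_i$, let $a\sim N(0,(v_i/d)I)$. Then $|a|^2\to v_i$ in probability as $d\to\infty$.

Let $E$ be the event that the algorithm outputs $0$ within $T$ evaluations. The assumptions and Markov's inequality give

$$\mathbb P_0(E)\ge1-\alpha-\tfrac14-o(1)\ge\tfrac12-o(1),\qquad\mathbb P_1(E)\le\alpha+o(1).$$

Choose orthonormal vectors $e_1,\dots,e_T$ successively, so that the $j$th node lies in the span of $e_1,\dots,e_j$. Each $e_j$ can be taken to depend only on the internal randomness and on $\langle a,e_1\rangle,\dots,\langle a,e_{j-1}\rangle$. By rotational invariance, the variables $\langle a,e_j\rangle$ are i.i.d. $N(0,v_i/d)$ and independent of the internal randomness. Together with that randomness, they determine $E$ by the same rule under both measures.

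The Kullback–Leibler divergence of one such variable is

$$\frac12\Big(\ln(1+\eta)-\frac\eta{1+\eta}\Big)\le\frac{\eta^2}4.$$

Apply the data processing inequality to $E$ and let $d\to\infty$. We obtain

$$\frac{T\eta^2}4\ge\frac12\ln\frac1{4\alpha(1-\alpha)}\ge\frac1{10}\ln\alpha^{-1}.$$

The last step holds because $4\alpha^{4/5}(1-\alpha)$ increases on $(0,1/4]$ and is less than one at $1/4$. Finally, $T\le4Q$. □

**Proof of Theorem 3.4.** For $f=e^{\langle a,\cdot\rangle}$ we have $\theta=e^{|a|^2/2}$. Take $v_0=L^2/2$ and $\eta=10\varepsilon/L^2$. Then $v_1=v_0+5\varepsilon<L^2$ and

$$(1+\varepsilon)e^{v_0/2}<(1-\varepsilon)e^{v_1/2}.$$

For sufficiently short intervals $I_i$, comparing $\hat\theta$ with a fixed threshold therefore gives a test as in Lemma 3.6. □

## 4. The critical precision

### 4.1. The upper bound

We now use fewer summands and longer columns. The number of samples needed to approximate a normalizing constant is governed by entropy rather than variance, as shown by Chatterjee and Diaconis [2]. Theorem 2.1 can take advantage of this, because the column length enters only through a negative moment.

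**Theorem 4.1.** *For every $0<\delta\le1$ there is $L_0(\delta)$ such that, for $L\ge L_0(\delta)$ and all $0<\varepsilon<1$,*

$$\operatorname{comp}_2(L,\varepsilon)\le2e^{(1/2+\delta)L^2}+2L^{4+32/\delta^2}\varepsilon^{-2}.$$

**Proof.** Put $s=\delta/2$ and use (1.2) with $n=\lfloor s^2L^2/(4\ln L)\rfloor$. For large $L$ we have $1\le n\le L^2/18$ and

$$4s^{-2}\ln L\le\sigma^2\le8s^{-2}\ln L.$$

Choose

$$\tau=e^{(1+2s)\sigma^2/2},\qquad m=\lceil L^2\tau\rceil,\qquad\ell=\lceil L^2e^{\sigma^2}\rceil.$$

By (1.3), every $U=U_{k,y}$ satisfies

$$\mathbb E(U-\tau)_+\le\tau^{-s}\mathbb EU^{1+s}\le e^{-s^2\sigma^2/2}\le L^{-2}.$$

Hence Lemma 2.3 applies with $\beta=L^{-2}$, $K_1=\tau$ and $K_2=2e^{3\sigma^2}$. For large $L$ it gives

$$\rho\le1+16L^{-2}+4L^{24/s^2}e^{-L^2/32}\le1+17L^{-2}.$$

Also $V/\ell\le L^{-2}$. Thus $\kappa\le e^{18n/L^2}\le e$, and $\lceil4.5\varepsilon^{-2}\rceil$ runs suffice by Corollary 2.2.

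Since $m\le L^3\tau$, each grid has at most

$$m^n\le\exp\big(3n\ln L+(\tfrac12+s)L^2\big)\le e^{(1/2+\delta)L^2}$$

points. Since $\tau\le e^{\sigma^2}\le L^{32/\delta^2}$, a run costs at most $\frac29L^{4+32/\delta^2}$. Adding the costs proves the theorem. □

### 4.2. The lower bound

**Theorem 4.2.** *If $e^{L-L^2/4}\le\varepsilon\le1/2000$, then*

$$\operatorname{comp}(L,\varepsilon,\alpha)\ge10^{-6}\,\varepsilon^{-2}\exp\Big\{\frac12\Big(\frac L2-\frac{2\ln\varepsilon^{-1}}L\Big)^2\Big\}.$$

Theorems 4.1 and 4.2, with (1.1), have the following consequence.

**Corollary 4.3.** *Fix $c>0$ and $\alpha\le1/4$, and let $\varepsilon=e^{-cL^2}$. As $L\to\infty$, the quantity $\varepsilon^2\operatorname{comp}(L,\varepsilon,\alpha)$ is*

- *bounded by a power of $L$ if $c>1/4$;*
- *at most $e^{o(L^2)}$ if $c=1/4$;*
- *at least $10^{-6}e^{(1-4c)^2L^2/8}$ if $c<1/4$.*

The proof of Theorem 4.2 uses the obstruction of [21], a small region carrying much mass. We hide about $\varepsilon^{-2}$ such regions and force the algorithm to count them.

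**Proof of Theorem 4.2.** Put

$$M=\lfloor(100\varepsilon)^{-2}\rfloor\ge400,\qquad s=\frac L2+\frac{\ln M}L.$$

By assumption,

$$L-s\ge\frac L2-\frac{2\ln\varepsilon^{-1}}L\ge2.\tag{4.1}$$

Let $u_1,\dots,u_M$ be independent uniform unit vectors in $\mathbb R^d$, and let $b_1,\dots,b_M$ be independent fair bits. With $r_d=\sqrt d+d^{1/4}$, define

$$g_j(x)=L\big[\min(\langle u_j,x\rangle-s,\ r_d-|x|)\big]_+,\qquad f=\exp\big(\max_jb_jg_j\big).$$

Then $f\in\mathcal F_L^d$.

We first examine the integral. For independent standard normal variables $\xi_j$, put

$$z(k)=\mathbb E\exp\Big(L\max_{j\le k}(\xi_j-s)_+\Big),\qquad z(0)=1.$$

As $d\to\infty$,

$$\theta-z(b_1+\dots+b_M)\to0\quad\text{in probability}.\tag{4.2}$$

Indeed, the Gram matrix of the $u_j$ tends to the identity in probability, and $r_d-|x|\to\infty$ in $\gamma_d$-probability. Uniform integrability follows from $\int f^2d\gamma_d\le1+Me^{2L^2}$.

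Let $\Phi$ be the normal distribution function. By the choice of $s$ and (4.1),

$$q:=1-\Phi(s)\le\tfrac12e^{-s^2/2}=\frac{e^{-(L-s)^2/2}}{2M}\le\frac{0.07}M.\tag{4.3}$$

Therefore $w:=z(1)-1=\Phi(L-s)/M-q$ lies in $[0.9/M,\,1/M]$. For $k\le M$ we have $z(k)\le1+kw\le2$. Restricting to the event $\xi_1,\dots,\xi_k\le s$ also gives

$$z(k+1)-z(k)\ge w(1-q)^k\ge0.8/M\qquad(k<M).\tag{4.4}$$

Now suppose that in every dimension there is an $(\varepsilon,\alpha)$-approximation of cost at most $Q$. Halt it after $T=\lfloor4Q\rfloor$ evaluations. This interrupts it with probability at most $1/4$.

Call $j$ *touched* if $g_j>0$ at one of the nodes. For a fixed $x$,

$$\mathbb P(g_j(x)>0)\le q_d:=\mathbb P(r_d\langle u_j,e_1\rangle>s),\qquad q_d\to q.$$

Up to and including the first node touching $j$, the nodes agree with those generated when $b_j$ is replaced by zero. The latter nodes are independent of $u_j$. Thus $j$ is touched with probability at most $Tq_d$. By Markov's inequality, more than $M/2$ indices are touched with probability at most $2Tq_d$.

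Condition on the $u_j$, the internal randomness, the touched indices and their bits. These determine the output, while the untouched bits remain independent and fair. If the output is correct and the difference in (4.2) is at most $\varepsilon/4$ in absolute value, then

$$|\hat\theta-z(b_1+\dots+b_M)|\le2.4\varepsilon.$$

By (4.4), at most $6\varepsilon M+1$ values of the sum satisfy this. If at least $M/2$ bits are untouched, each value has conditional probability at most $\sqrt{2/M}$. Moreover, $(6\varepsilon M+1)\sqrt{2/M}<1/4$.

Collecting the probabilities and letting $d\to\infty$ gives

$$\tfrac34\le1-\alpha\le\tfrac14+2Tq+\tfrac14.$$

Hence $Q\ge1/(32q)$. The result follows from (4.1), (4.3) and $M\ge0.99\cdot10^{-4}\varepsilon^{-2}$. □

## 5. Rare events

Let $h:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz and available through its values. We wish to approximate

$$\theta=\gamma_d(h\ge0)>0.$$

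Applied to the indicator of this event, the rule of [5] costs about $2\ln\alpha^{-1}/(\theta\varepsilon^2)$. Define

$$\theta_L=\int e^{L\min(h,0)}\,d\gamma_d,\qquad\Lambda(h)=\min\{L\ge1:\theta_L\le2\theta\}.$$

Since $\theta_L$ decreases continuously to $\theta$, the number $\Lambda(h)$ is always finite. It is controlled by the growth of the tail of $h$: for $\lambda\ge1/2$,

$$\gamma_d(h\ge-s)\le\theta e^{\lambda s}\ \text{ for all }s\ge0\quad\Longrightarrow\quad\Lambda(h)\le2\lambda.\tag{5.1}$$

This follows from $\theta_L=\int_0^\infty Le^{-Ls}\gamma_d(h\ge-s)\,ds$.

**Theorem 5.1.** *There is an adaptively stopped $(\varepsilon,\alpha)$-approximation of $\theta$, valid for all $d$ and all $1$-Lipschitz $h$ with $\theta>0$, such that*

$$\mathbb EN\le C\Big(S(2\Lambda)+\frac{\Lambda^3}\theta+\frac{\Lambda^4}{\varepsilon^2}\Big)\ln\alpha^{-1},\qquad\Lambda=\Lambda(h).$$

*The constant $C$ is absolute. The algorithm needs no knowledge of $\theta$ or $\Lambda$.*

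**Proof.** Put $S_j=S(2^j)$ and $\alpha_j=\alpha2^{-j-3}/S_{j+1}$. At stage $j=0,1,\dots$, use Lemma A.2 with fresh crude samples to obtain $(1/5,\alpha_j)$-approximations of $\theta_{2^j}$ and of $\theta$. If the first estimate exceeds three times the second, go to the next stage.

Otherwise, enter the final phase. Apply the construction of Theorem 3.2 to $f=e^{L\min(h,0)}$ with $L=2^j$. Let $\varphi$ be the indicator of $\{h\ge0\}$, composed with the normalized sum as in (1.2). Average $W\varphi(Y)$ over $\lceil444\varepsilon^{-2}\rceil$ runs. Repeat this independently, with new grids, as often as Appendix A.2 requires for level $\alpha/2$. Output the median.

All preliminary estimates are accurate except with probability at most $\sum_j2\alpha_j\le\alpha/2$. If they are accurate, the final phase starts with $\theta_L\le4.5\theta$. By Corollary 2.2, each average then has mean $\theta$ and variance at most

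$$2e(4.5\theta)^2\varepsilon^2/444\le\varepsilon^2\theta^2/4.$$

Chebyshev's inequality and the median trick give (0.2).

For the cost, note that $\ln(2/\alpha_j)\le C8^j\ln\alpha^{-1}$ and $\theta_{2^j}\ge\theta$. The preliminary estimates at stage $j$ thus have expected cost at most $C8^j\theta^{-1}\ln\alpha^{-1}$. A final phase at stage $j$ costs at most $C(S_j+16^j\varepsilon^{-2})\ln\alpha^{-1}$.

Let $j_*$ be the first index with $2^{j_*}\ge\Lambda$, so that $2^{j_*}<2\Lambda$. The final phase is executed only once, so the stages $j\le j_*$ contribute at most the claimed bound.

At any stage $j\ge j_*$, accurate estimates have ratio at most $2\cdot1.2/0.8=3$. Hence a stage $j>j_*$ is reached with probability at most $2\alpha_{j-1}\le2^{-j}/S_j$. Since $S_j\ge16^j$, all these stages together contribute at most $C(\theta^{-1}+\varepsilon^{-2})\ln\alpha^{-1}$. In particular, the algorithm stops almost surely. □

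If (5.1) holds with $\lambda$ of order $\sqrt{\ln\theta^{-1}}$, the coefficient of $\varepsilon^{-2}\ln\alpha^{-1}$ is $O(\ln^2\theta^{-1})$. This is the order attained by idealized splitting, which assumes exact samples from each conditional law [7]. The power of $\Lambda$ cannot be reduced.

**Proposition 5.2.** *Let $t\ge1$ and $\varepsilon<1/10$. The functions $h=\langle a,\cdot\rangle-t$ with $1/2\le|a|\le1$ satisfy $\Lambda(h)\le12t$. On these functions, every $(\varepsilon,\alpha)$-approximation has expected cost at least $t^4\ln\alpha^{-1}/(250\varepsilon^2)$ in the worst case over $a$ and $d$.*

**Proof.** Here $\theta=1-\Phi(t/|a|)$. The normal hazard rate is increasing and lies between $x$ and $x+1$ for $x\ge0$. The upper estimate gives (5.1) with $\lambda=6t$.

Take $v_0=1/2$ and $\eta=5\varepsilon/t^2<1/2$. By the lower estimate of the hazard rate, increasing $|a|^2$ from $v_0$ to $(1+\eta)v_0$ increases $\ln\theta$ by at least

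$$\frac{t^2\eta}{1+\eta}>3\varepsilon>\ln\frac{1+\varepsilon}{1-\varepsilon}.$$

Lemma 3.6 applies as in the proof of Theorem 3.4. □

Some questions remain open. The bounds in Corollary 3.5 match only up to constants, and we do not know whether log-linear integrands give the exact worst case constant as $L\to\infty$. We do not know whether the additive term $e^{(1/2+\delta)L^2}$ and the coefficient $O(L^4)$ can be achieved together. Finally, for $\varepsilon=e^{-cL^2}$ with $0<c<1/4$, we have proved an exponential penalty but have not determined its exact exponent.

## Appendix. Auxiliary results

### A.1. Moment and tail inequalities

The following is Herbst's argument; see [12, Section 5.1].

**Lemma A.1.** *If $g$ is $\sigma$-Lipschitz and $U=e^g/\int e^g\,d\gamma_d$, then $\int U^p\,d\gamma_d\le e^{p(p-1)\sigma^2/2}$ for $p\ge1$ and for $p\le0$.*

**Proof.** Put $H(p)=p^{-1}\ln\int U^p\,d\gamma_d$, extended continuously to $p=0$. The Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(u^2)\le2\int|\nabla u|^2d\gamma_d$ gives

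$$H'(p)=\frac{\operatorname{Ent}(U^p)}{p^2\int U^p\,d\gamma_d}\le\frac{\sigma^2}2\qquad(p\ne0).$$

Integrate between $1$ and $p$, use $H(1)=0$, and multiply by $p$. □

If $X_i\ge0$ are independent with finite second moments, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and the exponential Markov inequality give

$$\mathbb P\Big(\sum_iX_i\le\sum_i\mathbb EX_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb EX_i^2}\Big),\qquad t\ge0.\tag{A.1}$$

### A.2. The median trick

Suppose that each of $r$ independent estimates, $r$ odd, falls outside a given interval with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-r/8}$ (cf. [10]). For $\alpha\le1/4$, level $\alpha$ is therefore reached with some odd $r\le10\ln\alpha^{-1}$.

### A.3. The stopping rule for bounded samples

**Lemma A.2** ([5, Theorem 3.1], with $\varepsilon=1/5$). *For i.i.d. variables in $[0,1]$ with unknown mean $\vartheta>0$, there is an adaptively stopped $(1/5,\alpha)$-approximation satisfying*

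$$\vartheta\,\mathbb EN\le64\ln(2/\alpha)+1.$$
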